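# Back to Last-Click: Ad Attribution When Platforms Delay Blindly

Claude

*Autonomous unpublished manuscript*

## Abstract

Advertising platforms can gain last-click credit by delaying their reports. An et al. (NeurIPS 2025) removed this incentive with the Peer-Validated Mechanism (PVM). For $n$ identical platforms its accuracy is about $(\ln n)/n$, which is optimal under their notion of dominant strategy incentive compatibility (DSIC). That notion protects against a platform that knows when the user will convert, but in their game a platform chooses its delay without this knowledge. We ask what accuracy is attainable in the game itself, with independent click times and known densities.

For log-concave densities, we prove that last-click attribution with a cutoff and an early-report bonus is optimal among all mechanisms and all Nash equilibria. For identical platforms we prove three further results. First, for every density, PVM is beaten by a mechanism in which zero delay is a dominant strategy, although PVM's accuracy is the exact worst-case value. Second, for a fixed Lipschitz density on a bounded interval, under mild regularity conditions, we determine the optimal accuracy up to a factor $1+o(1)$ as $n\to\infty$ and attain it in dominant strategies. It tends to a positive constant if the density is positive at its right endpoint. Third, if at most one unit of credit may be paid per conversion, DSIC allows only accuracy $1/n$, whereas the worst-case and asymptotic equilibrium optima are unchanged.

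## 1 Introduction

Advertisers divide their budgets among platforms according to the conversions credited to each. The usual rule is the Last-Click Mechanism (LCM), which credits the last click reported before the conversion. When platforms report their own clicks, a platform can try to overtake its rivals by holding a report back.

An, Li, Qi, Yu and Zhang [1] modeled this behavior as a game and proposed the Peer-Validated Mechanism (PVM), which credits a platform when all of its peers reported early. For $n$ homogeneous platforms, they showed that PVM is the most accurate DSIC mechanism and that its accuracy, for every click-time distribution, is
$$h_n=1-\alpha+\alpha^n\sim\frac{\ln n}{n},\qquad \alpha=n^{-1/(n-1)}.$$
PVM respects the budget only on average. With probability $\alpha^n$ it pays all $n$ platforms in full.

The DSIC condition of [1] requires that a delay be unprofitable at every realization of the click and conversion times. The platforms in their game have much less information. Each picks one delay without seeing its peers' clicks or the conversion time, so a delay that wins some conversions will miss others. We call such delays *blind*, and we ask: *How accurate can attribution be if the advertiser only has to withstand blind delays, and is it still necessary to overspend on individual conversions?*

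**Main Contribution.** We optimize over all feasible mechanisms and all equilibria of the game in [1], including mixed and untruthful ones. For log-concave densities, which may differ across platforms, the optimum is a *Windowed Last-Click Mechanism* (Theorem 1). It pays very early reports outright, rejects very late ones, and applies the last-click rule in between. Truthful reporting is a Nash equilibrium of this mechanism.

Table 1 lists our results for homogeneous platforms. A mechanism is *delay-dominant* if zero delay is a dominant strategy in the game. The quantity $A_n$ and the class of regular densities are defined in Section 3.2. If a regular density $f$ is positive at its right endpoint $\omega$, then $A_n\to f(\omega)/\max f$. For such densities, requiring DSIC costs a factor of order $n/\ln n$ relative to delay-dominance.

**Table 1: Best attainable accuracy for homogeneous platforms**

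| Incentives | Distribution | Expected budget | Per-conversion budget |
|---|---|---|---|
| DSIC | every $F$ | $h_n$ ([1]) | $1/n$ (Prop. 1) |
| Delay-dominant | infimum over $F$ | $h_n$, never attained (Thm. 2) | in $[h_n-\frac1n,\,h_n]$ (Prop. 2, Thm. 2) |
| Any equilibrium | infimum over $F$ | $h_n$, never attained (Thm. 2) | $h_n$ (Thms. 2, 4) |
| Delay-dominant, or any equilibrium | fixed regular $F$, $n\to\infty$ | $(1+o(1))A_n$ (Thms. 3, 5) | $(1+o(1))A_n$ (Thms. 3, 5) |

Complete proofs are in the appendix.

**Related Work.** The closest work is [1], which analyzes the equilibria of LCM but optimizes only over DSIC mechanisms. To our knowledge, the unrestricted problem has not been studied. Berman [2] studies how attribution affects publishers' effort. Selection rules that ignore an agent's own report appear in the literature on impartial selection [3].

Kattwinkel, Niemeyer, Preusser and Winter [4, Section 2] select the higher of two i.i.d. types with probability $3/4$ under Bayesian incentive compatibility. Their rule is the case $n=2$ of our Theorem 4. Our extension to all $n$ uses a pairwise averaging step in the style of Hardy, Littlewood and Pólya [5].

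A blind delay resembles a costless effort in a noisy tournament [6]. Threshold rewards under monotone likelihood ratios go back at least to Innes [7], and Drugov, Ryvkin and Zhang [8] study tournaments with a minimum standard. We borrow the likelihood-ratio argument from this literature, where the designer wants to encourage the hidden action. Our designer wants to identify the largest noise realization. Lemma 1 is a revelation argument for deviations that compose, as in Green and Laffont [9].

## 2 Model and Preliminaries

This section recalls the game of [1], distinguishes three incentive requirements, and reduces an equilibrium to one function per platform.

### 2.1 Advertising Attribution Model

There are $n\ge2$ platforms, and the conversion occurs at time $0$. The click times $t_i\le0$ are independent, with known CDFs $F_i$ and densities $f_i$. Let $\omega_i\le 0$ be the right endpoint of the support of $F_i$, and let $G_i=\prod_{j\ne i}F_j$. The platforms are *homogeneous* if all $F_i$ equal one distribution $F$. In that case we drop the index, so $G=F^{n-1}$.

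Without observing $\boldsymbol t$, platform $i$ chooses a delay $\tau_i\ge0$. Its report arrives at $r_i=t_i+\tau_i$. We write $M_i=\max_{j\ne i}r_j$.

### 2.2 Attribution Mechanism

A mechanism is a measurable map $x:\mathbb R^n\to[0,1]^n$ from reports to credits. Like PVM, it may depend on $\boldsymbol F$. Platform $i$ has utility $U_i(\boldsymbol\tau)=\mathbb E[x_i(\boldsymbol t+\boldsymbol\tau)]$.

The mechanism is *feasible* if $x_i(\boldsymbol r)=0$ whenever $r_i>0$, and $\sum_iU_i(\boldsymbol\tau)\le1$ for every $\boldsymbol\tau$. A feasible mechanism has a *per-conversion budget* if $\sum_i x_i(\boldsymbol r)\le1$ for every $\boldsymbol r$.

**Definition 1 (Incentive requirements).** A mechanism is

- *DSIC* if each $x_i(r_i,\boldsymbol r_{-i})$ is non-increasing in $r_i$ (this is equivalent to the definition in [1], by their Theorem 1);
- *delay-dominant* if $U_i(0,\boldsymbol\tau_{-i})\ge U_i(s,\boldsymbol\tau_{-i})$ for all $i$, $s\ge0$ and $\boldsymbol\tau_{-i}$;
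- *truthful* if $\boldsymbol\tau=\boldsymbol 0$ is a Nash equilibrium.

Each requirement implies the next.

At a possibly mixed Nash equilibrium, the *correct credit* of platform $i$ is $\mathbb E\big[x_i(\boldsymbol t+\boldsymbol\tau)\,\mathbb I[t_i=\max_jt_j]\big]$. The *accuracy* $\mathrm{ACC}$ is the sum of the correct credits. The accuracy of a truthful mechanism refers to $\boldsymbol\tau=\boldsymbol0$. We let $\mathrm{OPT}$ be the supremum of $\mathrm{ACC}$ over all feasible mechanisms and all their equilibria, and write $\mathrm{OPT}_n(F)$ in the homogeneous case.

As in [1], an outcome is *fair* if each platform's expected credit equals its probability of being last. For comparison we use Theorems 5 and 6 of [1]: for homogeneous platforms, the best accuracy of a feasible DSIC mechanism is $h_n$.

Call a measurable function $X:\mathbb R\to[0,1]$ *stable for $f$* if it vanishes on $(0,\infty)$ and
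$$\int f(r-s)X(r)\,dr\le\int f(r)X(r)\,dr\qquad\text{for all }s\ge0.$$

**Lemma 1.** *Fix a feasible mechanism and one of its equilibria.*

*(a) There are functions $X_i$, stable for $f_i$, such that platform $i$ has expected credit $\int f_iX_i$ and correct credit at most $\int f_i\min\{X_i,G_i\}$.*

*(b) If the platforms are homogeneous, there is a stable $X$ with $\int fX=1/n$ and $\mathrm{ACC}\le n\int f\min\{X,G\}$.*

Here $X_i(r)$ is the expected credit given the true click time $t_i=r$. It is stable because a platform can always add $s$ to its equilibrium delay.

## 3 The Windowed Last-Click Mechanism

In this section we identify the optimal mechanism for log-concave densities. We then compare the optimal accuracy with that of PVM, without assuming log-concavity.

**Definition 2 (Windowed Last-Click Mechanism).** Given thresholds $-\infty\le a_i\le b_i\le\omega_i$, the Windowed Last-Click Mechanism (WLM) assigns
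$$x_i(\boldsymbol r)=\begin{cases}1&\text{if }r_i\le a_i,\\ \mathbb I[r_i>M_i]&\text{if }a_i<r_i\le b_i,\\ 0&\text{if }r_i>b_i.\end{cases}$$

A peer's report that has not arrived by the conversion counts as later than $r_i$. A delay may still move a platform ahead of its peers, but it may also forfeit the early bonus or overshoot the cutoff.

### 3.1 Optimality of WLM for Log-Concave Densities

**Theorem 1.** *Suppose every $f_i$ is log-concave. For every feasible mechanism and each of its equilibria, there is a feasible, truthful WLM that gives each platform the same expected credit and at least the same correct credit. This WLM satisfies $U_i(\boldsymbol\tau)\le U_i(\boldsymbol 0)$ for all $i$ and $\boldsymbol\tau$. Moreover, $\mathrm{OPT}$ is attained by such a WLM.*

The proof separates a platform's credit into a part paid when it is last and a part paid when it is not, and moves each part to the earliest possible reports. By log-concavity, this does not increase the payoff from any delay. The first part determines $b_i$ and the second determines $a_i$.

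Since expected credits are preserved, WLM remains optimal if fairness is required. The inequality in the theorem also shows that no coalition gains by delaying jointly.

For homogeneous platforms only one parameter remains. For $A\in[n^{-n},1]$, let $W_A$ be the WLM whose common thresholds solve
$$F(b)^n=A,\qquad nF(a)-F(a)^n=1-A.$$
Under truthful reports, $W_A$ is fair and has accuracy $A$.

**Corollary 1.** *For homogeneous platforms with a log-concave density, $W_A$ is truthful if and only if $A\le\mathrm{OPT}_n(F)$. Thus $\mathrm{OPT}_n(F)$ is the largest $A$ for which*
$$F(a-s)+\int_a^bf(r-s)F(r)^{n-1}\,dr\le\frac1n\qquad\text{for all }s\ge0.\tag{1}$$

### 3.2 Accuracy Analysis

From now on the platforms are homogeneous. We first show that blindness helps on every instance, but by no uniform margin.

**Theorem 2.** *Fix $n\ge2$.*

*(a) For every density $f$, there is a feasible, fair, delay-dominant mechanism with accuracy strictly greater than $h_n$.*

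*(b) $\inf_F\mathrm{OPT}_n(F)=h_n$, even if the infimum is restricted to log-concave densities.*

For (a), we construct a stable reward that is positively correlated with clicking after PVM's threshold. We use it when the peers' latest report is close to that threshold, which gives a first-order gain at a second-order cost. For (b), we use a truncated exponential density, under which a delay has nearly the same effect as conditioning on a late click.

For a fixed distribution, the margin can be large.

**Definition 3 (Regular distribution).** $F$ is *regular* if its support is a bounded interval $[\ell,\omega]$, its density is Lipschitz on $[\ell,\omega]$ and positive on $(\ell,\omega)$, and either $f(\omega)>0$ or $f$ is non-increasing near $\omega$. For such $F$, let $f^*=\max f$, and set
$$b_n=\max\Big\{b\le\omega:\ f^*\!\int_\ell^bF(r)^{n-1}dr\le\frac1n\Big\},\qquad A_n=F(b_n)^n.$$

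A regular density may have many modes.

**Theorem 3.** *For a fixed regular $F$, as $n\to\infty$,*
$$\mathrm{OPT}_n(F)=(1+o(1))A_n.$$
*If $f(\omega)>0$, then $A_n\to f(\omega)/f^*$. If $f(\omega-y)\sim cy^d$ as $y\downarrow0$, with $c>0$ and $d\ge1$, then*
$$A_n\sim\frac{c}{f^*}\Big(\frac{d\ln n}{c\,n}\Big)^{d/(d+1)}.$$

For large $n$, the true last click lies near $\omega$. A platform can delay so that the mode of its report lands there, and this deviation must earn at most $1/n$. That gives the upper bound. Theorem 5 below gives the lower bound by deterring all delays at once, with asymptotically no further loss. In both cases of the theorem, $\mathrm{OPT}_n(F)/h_n\to\infty$.

## 4 Mechanisms with a Per-Conversion Budget

PVM and WLM can both pay several platforms for one conversion. We now forbid this, again for homogeneous platforms. Under DSIC, the reports then become useless.

**Proposition 1.** *For every density, the best accuracy of a DSIC mechanism with a per-conversion budget is $1/n$.*

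### 4.1 The Range Mechanism

In equilibrium, a per-conversion budget is compatible with the full accuracy of PVM. The idea is to credit the latest report when the reports are close together, and the earliest report otherwise. For $n=2$ this is the rule of [4]. For $n\ge3$ the plain rule pays too much at the lowest quantiles and too little at intermediate ones, so we add a random relabeling.

For $v\in[0,\alpha]$, put
$$R(v)=\Big((1-v)^{n-1}-\frac1n\Big)_+,\qquad T(v)=\frac1n-v^{n-1},\qquad D=R-T,\qquad m=\int_0^\alpha D_+.$$
Whenever $D(v)>0>D(w)$, set
$$\nu(v,w)=\nu(w,v)=\frac{D(v)\,|D(w)|}{m\,(R(v)-R(w))},$$
and set $\nu=0$ on all other pairs. To *relabel* $v$, move it to $w$ with density $\nu(v,w)$, and leave it unchanged with the remaining probability. Appendix C.2 shows that this is well defined.

**Definition 4 (Range Mechanism).** Give platform $i$ the label $F(r_i)$.

1. If all labels are at most $\alpha$, select the largest.
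2. Otherwise, independently relabel each label that is at most $\alpha$. Select the largest label if it exceeds the smallest by at most $\alpha$, and the smallest label if not.

Ties are broken uniformly. The credit $x_i$ is $\mathbb I[r_i\le0]$ times the probability that $i$ is selected.

**Theorem 4.** *For every density and every $n\ge2$, the Range Mechanism has a per-conversion budget, is truthful and fair, and has accuracy $h_n$. Against truthful peers, every report $r_i\le0$ earns expected credit exactly $1/n$.*

Truthful reporting therefore remains an equilibrium even if each platform learns its own $t_i$. With Theorem 2(b), this shows that the per-conversion budget costs nothing in the worst case. Dominant strategies can be obtained at an additive cost of at most $1/n=o(h_n)$.

**Proposition 2.** *For every density and every $n\ge2$, there is a delay-dominant mechanism with a per-conversion budget and accuracy at least $h_n-1/n$.*

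For log-concave densities, the middle reports never need to be paid. Thus an advertiser who cares only about the last click can restrict attention to combinations of first-click and last-click attribution.

**Proposition 3.** *If $f$ is log-concave, every equilibrium accuracy attainable with a per-conversion budget is attained by a truthful mechanism with a per-conversion budget that pays only the earliest and latest reports.*

### 4.2 The Last-or-Early Mechanism

**Definition 5 (Last-or-Early Mechanism).** Given $a<b\le\omega$, $\lambda\in(0,1]$ and an integer $k\ge1$, let $N_i=|\{j\ne i:r_j\le a\}|$ and
$$x_i(\boldsymbol r)=\lambda\,\mathbb I[M_i<r_i\le b]+\frac1k\,\mathbb I[r_i\le a,\ M_i>b,\ N_i<k].$$

If every report arrives by $b$, the latest receives $\lambda$. Otherwise each report that arrived by $a$ receives $1/k$, provided there are at most $k$ of them. The total credit never exceeds $1$.

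**Theorem 5.** *Fix a regular $F$ and $\varepsilon\in(0,1)$. For all sufficiently large $n$, some Last-or-Early Mechanism is delay-dominant and has accuracy at least $(1-\varepsilon)^2A_n$.*

Delays by peers can only lower a platform's chance of being latest at a given report, and can only make the early bonus more available. The proof uses these two facts to bound the gain and the loss from a delay uniformly over the peers' strategies.

## 5 Numerical Example

An et al. obtain their upper bound for LCM from the density $f(t)=-2t$ on $[-1,0]$ [1, Theorem 3]. It is log-concave, so Corollary 1 applies.

Write $g(y)=(1-y^2)^{n-1}$ and $A=(1-b^2)^n$. The left side of (1) decreases in $s$ while the bonus remains reachable. After that it has at most one interior peak, at some $s=1-z$. The peak condition and equality in (1) read
$$g(z)=\int_{-b}^zg(y)\,dy,\qquad 1-A=(1-z)(2n-1-z)\,g(z).$$
Table 2 gives rounded numerical solutions, which are not used in any proof. As $n\to\infty$, Theorem 3 gives $\mathrm{OPT}_n(F)\sim\sqrt{(\ln n)/(2n)}$, compared with $(\ln n)/n$ for PVM.

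**Table 2: Accuracy for $f(t)=-2t$ on $[-1,0]$**

| $n$ | LCM, symmetric equilibrium [1] | PVM | Optimal WLM |
|---|---|---|---|
| 2 | 0.481 | 0.750 | 0.846 |
| 3 | $\le 0.334$ | 0.615 | 0.741 |
| 4 | $\le 0.232$ | 0.528 | 0.669 |
| 5 | $\le 0.161$ | 0.465 | 0.616 |

## 6 Conclusion and Discussion

A platform's uncertainty about the conversion time makes delay risky, and a mechanism can use that risk. For log-concave densities, the best way to do so is last-click attribution with two thresholds per platform. For homogeneous platforms, $h_n$ is the exact worst-case accuracy of the game, but every individual distribution permits more.

Our mechanisms need independent click times and known priors. Blindness is essential for the gains over $h_n$. If truthful reporting had to be optimal for a platform that knows $t_i$, the function $X$ in Lemma 1(b) would be non-increasing, and splitting the integral at the $\alpha$-quantile would give $\mathrm{ACC}\le\alpha^n+1-\alpha=h_n$.

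Two questions remain open. The first is the exact finite-$n$ optimum for a given distribution under delay-dominance or under a per-conversion budget. The second is how the optimum changes when platforms have a noisy forecast of the conversion time.

## A Missing Proofs in Section 2

### A.1 Proof of Lemma 1

(a) Draw $\boldsymbol\tau$ from the equilibrium, independently of $\boldsymbol t$, and put
$$X_i(r)=\mathbb E[x_i(r+\tau_i,\boldsymbol t_{-i}+\boldsymbol\tau_{-i})].$$
This vanishes for $r>0$. The strategy $\tau_i+s$ earns $\int f_i(r-s)X_i(r)\,dr$, so $X_i$ is stable. Given $t_i=r$, the credit lies in $[0,1]$ and has mean $X_i(r)$, and $i$ is last with probability $G_i(r)$. The conditional correct credit is therefore at most $\min\{X_i(r),G_i(r)\}$.

(b) The average $\bar X=\frac1n\sum_iX_i$ is stable, and $\int f\bar X\le1/n$ by feasibility. Concavity of the minimum gives $\mathrm{ACC}\le n\int f\min\{\bar X,G\}$. The function $\mathbb I[r\le0]$ is stable and at least $\bar X$. Take for $X$ the convex combination of the two with $\int fX=1/n$. ∎

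## B Missing Proofs in Section 3

A log-concave density may be taken positive exactly on an open interval $J=(\ell,\omega)$, where $\ell\ge-\infty$. By concavity of $\ln f$, the ratio $L_s(r)=f(r-s)/f(r)$ is non-decreasing on $J$ for each $s\ge0$. For $X\ge0$,
$$\int f(r-s)X(r)\,dr\ge\int_JfL_sX,\quad\text{with equality if }X=0\text{ on }(\omega,\infty).\tag{2}$$

We also use a standard rearrangement inequality. Let $L\ge0$ be non-decreasing on $J$ with $\int fL<\infty$, and let $0\le Y\le W\le 1$. Then
$$\int_JfY=\int_\ell^cfW\quad\Longrightarrow\quad\int_JfLY\ge\int_\ell^cfLW.\tag{3}$$
For $c\in J$, integrate $(L-L(c))(Y-W\,\mathbb I[r\le c])\ge0$ against $f$. If $c$ is an endpoint of $J$, then $Y=W\,\mathbb I[r\le c]$ almost everywhere on $J$.

### B.1 Proof of Theorem 1

Take the functions of Lemma 1(a). In Steps 1 and 2 we fix a platform and drop its index.

**Step 1: Choice of thresholds.** Put
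$$e=\int fX,\qquad c=\int f\min\{X,G\},\qquad P(r)=\int_\ell^rfG,\qquad Q(r)=\int_\ell^rf(1-G).$$
Choose $r_0\in[\ell,\omega]$ with $F(r_0)=e$. By (3) with $L=G$ and $W=1$,
$$P(r_0)\le\int fGX\le c\le P(\omega).$$
Hence $0\le e-c\le Q(r_0)$. By continuity, there are $\ell\le a\le r_0\le b\le\omega$ with $P(b)=c$ and $Q(a)=e-c$.

Under the WLM with these thresholds, a report $r$ against truthful peers earns
$$X^*(r)=G(r)\,\mathbb I[r\le b]+(1-G(r))\,\mathbb I[r\le a].$$
The platform's expected credit is $P(b)+Q(a)=e$, and its correct credit is $P(b)=c$.

**Step 2: Stability.** Write $X=\min\{X,G\}+(X-G)_+$. Apply (3) with $L=L_s$ to the first summand with $W=G$, and to the second with $W=1-G$. Together with (2), this gives
$$\int f(r-s)X^*(r)\,dr=\int_JfL_sX^*\le\int_JfL_sX\le e.$$
So $X^*$ is stable.

**Step 3: Feasibility.** In a WLM, $x_i$ is non-increasing in the peers' reports. Therefore
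$$U_i(\boldsymbol\tau)\le U_i(\tau_i,\boldsymbol0)\le U_i(\boldsymbol0)=e_i.$$
Since $\sum_ie_i\le1$, the WLM is feasible and truthful.

**Step 4: Attainment.** The thresholds with $\ell_i\le a_i\le b_i\le\omega_i$ form a compact set in the extended real topology. The accuracy, the expected credits and each deviation payoff are continuous in the thresholds. Stability and $\sum_ie_i\le1$ thus define a nonempty compact set, on which the accuracy has a maximum. By Steps 1–3, this maximum is $\mathrm{OPT}$. ∎

### B.2 Proof of Corollary 1

Let $X_A$ be the function $X^*$ of $W_A$. Condition (1) says that $X_A$ is stable, which is equivalent to truthfulness. If it holds, $W_A$ is feasible by Step 3 above, so $A\le\mathrm{OPT}_n(F)$.

Conversely, apply Lemma 1(b) to an optimal mechanism, and apply Steps 1–3 to the resulting $X$. We obtain a feasible, truthful, symmetric WLM with expected credits $1/n$ and accuracy at least $A^*=\mathrm{OPT}_n(F)$. It must be $W_{A^*}$.

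For $n^{-n}\le A<A^*$, the window of $W_A$ is contained in that of $W_{A^*}$. The difference $X_A-X_{A^*}$ is first nonnegative and then nonpositive, and it integrates to zero against $f$. Its integral against $fL_s$ is therefore at most zero, so $X_A$ is stable. ∎

### B.3 Proof of Theorem 2

**Step 1: A test function.** Let $\kappa=\min\{F,\alpha\}-\alpha F$. This function is not identically zero, and $0\le\kappa\le1-F$.

The functions $f$ and $\kappa$ are linearly independent. Otherwise $f=c\kappa\le c(1-F)$ almost everywhere for some $c>0$. Then $e^{cr}(1-F(r))$ would be non-decreasing, contradicting $F(0)=1$.

Hence there is a continuous, compactly supported $g$ with $\int gf=-1$ and $\int g\kappa=1$. Define
$$\phi(t)=\int g(r)\big(F(r)-\mathbb I[t\le r]\big)\,dr.$$
Then $\phi$ is bounded and $\phi'=g$. For $t\sim F$,
$$\mathbb E\phi(t)=0,\qquad\mathbb E\phi'(t)=-1,\qquad\mathbb E\big[\phi(t)\,\mathbb I[F(t)>\alpha]\big]=\int g\kappa=1.$$
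In particular, there is $s_0>0$ such that $\mathbb E\phi(t+s)\le0$ for $0\le s\le s_0$.

**Step 2: A stable reward.** Choose $\varepsilon>0$ with $\varepsilon\|\phi\|_\infty\le\frac12\Pr(t>\omega-s_0)$, and put
$$\psi(r)=\big(\tfrac12+\varepsilon\phi(r)\big)\,\mathbb I[r\le\omega]\in[0,1].$$
Then $\mathbb E\psi(t)=\frac12$. For $s\le s_0$, we have $\mathbb E\psi(t+s)\le\frac12+\varepsilon\mathbb E\phi(t+s)\le\frac12$. For $s>s_0$, we have $\mathbb E\psi(t+s)\le\frac12\Pr(t\le\omega-s_0)+\varepsilon\|\phi\|_\infty\le\frac12$. So $\psi$ is stable.

**Step 3: The mechanism.** Let $Z_i=G(M_i)$, which is uniform on $[0,1]$ under truthful reports. For $0<\eta<1/n$, set
$$x_i=\begin{cases}\mathbb I[r_i\le0]&\text{if }Z_i\le\frac1n-\eta,\\ \psi(r_i)&\text{if }|Z_i-\frac1n|<\eta,\\ 0&\text{otherwise.}\end{cases}$$
For each fixed $\boldsymbol r_{-i}$ this function of $r_i$ is stable, so the mechanism is delay-dominant. Delays by peers can only raise $Z_i$, so
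$$U_i(\boldsymbol\tau)\le U_i(0,\boldsymbol\tau_{-i})=\tfrac12\Pr\big(Z_i\le\tfrac1n-\eta\big)+\tfrac12\Pr\big(Z_i<\tfrac1n+\eta\big)\le\tfrac1n,$$
with equality at $\boldsymbol\tau=\boldsymbol0$. The mechanism is feasible and fair.

Put $v(z)=1-z^{1/(n-1)}$ and $\chi(z)=\mathbb E\big[\phi(t)\,\mathbb I[G(t)>z]\big]$. Both are continuous, and $\chi(1/n)=1$. The accuracy is
$$n\int_0^{1/n-\eta}v(z)\,dz+n\int_{1/n-\eta}^{1/n+\eta}\Big(\frac{v(z)}2+\varepsilon\chi(z)\Big)dz.$$
At $\eta=0$ this equals $h_n$ and has derivative $2n\varepsilon>0$. This proves (a).

**Step 4: The worst case.** Take the log-concave density $f(r)=e^{-(r+H)}/(1-e^{-H})$ on $[-H,0]$. Let $s=-\ln(1-\alpha)$ and $H>s$. On $[s-H,0]$ we have $f(r-s)=e^sf(r)$. The function $X$ of Lemma 1(b) therefore satisfies $n\int_{s-H}^0fX\le e^{-s}$. Thus
$$\mathrm{OPT}_n(F)\le F(s-H)^n+e^{-s}=\Big(\frac{\alpha}{1-e^{-H}}\Big)^n+1-\alpha.$$
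This tends to $h_n$ as $H\to\infty$. With (a), it proves (b). ∎

### B.4 Proof of Theorem 3

For fixed $r<\omega$, the quantity $n\int_\ell^rG$ is exponentially small in $n$. In particular, $b_n\to\omega$.

**Step 1: The value of $A_n$ when $f(\omega)>0$.** The density is bounded below near $\omega$, and $n\int fG=1$. So the measures $nG(r)\,dr$ on $[\ell,\omega]$ have bounded mass and concentrate at $\omega$. It follows that $n\int_\ell^\omega|f-f(\omega)|\,G\to0$, and hence
$$nf^*\int_\ell^{b_n}G=\frac{f^*}{f(\omega)}A_n+o(1).$$
The left side is at most $1$. It equals $1$ unless $b_n=\omega$, in which case $A_n=1\ge f(\omega)/f^*$. Therefore $A_n\to f(\omega)/f^*$.

**Step 2: The value of $A_n$ when $f(\omega-y)\sim cy^d$.** Let $\gamma=d/(d+1)$ and $C=c\,((d+1)/c)^\gamma$. Then $f(r)\sim C(-\ln F(r))^\gamma$ as $r\uparrow\omega$. Substitute $v=-n\ln F(r)$. Uniformly in $b$,
$$n\int_\ell^bG=(1+o(1))\frac{n^\gamma}{C}\int_{-n\ln F(b)}^\infty e^{-v}v^{-\gamma}\,dv+o(1).$$
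Indeed, the estimate for $f$ holds uniformly for $v\le\sqrt n$, and the range $v>\sqrt n$ contributes $o(1)$ to each side.

At $b=\omega$ the expression diverges, so for large $n$ it equals $1/f^*$ at $b=b_n$. This forces $v_n=\ln(1/A_n)\to\infty$ and $e^{-v_n}v_n^{-\gamma}\sim Cn^{-\gamma}/f^*$. Taking logarithms gives $v_n\sim\gamma\ln n$. Hence
$$A_n\sim\frac{C}{f^*}\Big(\frac{\gamma\ln n}{n}\Big)^\gamma,$$
which is the stated formula.

**Step 3: Upper bound.** Fix $\varepsilon>0$. Choose $\delta\in(0,\omega-\ell)$ so small that $f\ge f^*/(1+\varepsilon)$ on some subinterval of $[\ell,\omega]$ of length $\delta$. Shrinking $\delta$ if needed, we also require on $I=[\omega-\delta,\omega]$ that $f\le(1+\varepsilon)f(\omega)$ if $f(\omega)>0$, and that $f$ be non-increasing if $f(\omega)=0$.

Take $X$ from Lemma 1(b). Put $Y=\min\{X,G\}/(1+\varepsilon)$ and $\rho=F(\omega-\delta)<1$. Some delay $s\ge0$ moves the chosen subinterval onto $I$. Stability at this $s$ and Lemma 1(b) give
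$$\int_IY\le\frac1{nf^*},\qquad\mathrm{ACC}\le\rho^n+(1+\varepsilon)\,n\int_IfY.$$

If $f(\omega)>0$, this yields $\mathrm{OPT}_n(F)\le\rho^n+(1+\varepsilon)^2f(\omega)/f^*$, and Step 1 applies.

Now suppose $f(\omega)=0$. If $b_n=\omega$, then $A_n=1$ and there is nothing to prove. Otherwise $\int_IY\le\int_\ell^{b_n}G$, and $b_n\in I$ for large $n$. Put $\theta=f(b_n)$. Since $f$ is non-increasing on $I$ and $0\le Y\le G$,
$$\int_IfY\le\theta\int_IY+\int_{\omega-\delta}^{b_n}(f-\theta)G\le\theta\int_\ell^{\omega-\delta}G+\frac{A_n}n.$$
Thus $\mathrm{OPT}_n(F)\le(1+\varepsilon)A_n+O(n\rho^n)$. Equal splitting shows that $\mathrm{OPT}_n(F)\ge1/n$, so the error term is $o(\mathrm{OPT}_n(F))$.

In both cases, letting $\varepsilon\downarrow0$ gives $\limsup_n\mathrm{OPT}_n(F)/A_n\le1$. Theorem 5, proved in Appendix C.5, gives the matching lower bound. ∎

## C Missing Proofs in Section 4

### C.1 Proof of Proposition 1

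Equal splitting attains $1/n$. For the upper bound, put
$$\Phi(b)=\sum_i\mathbb E\Big[x_i(b,\boldsymbol t_{-i})\,\mathbb I\big[\max_{j\ne i}t_j\le b\big]\Big],$$
so that $\mathrm{ACC}=\int f\Phi$. DSIC gives $x_i(b,\boldsymbol t_{-i})\le x_i(\boldsymbol t)$ whenever $t_i\le b$. By independence and the budget,
$$F(b)\Phi(b)\le\mathbb E\Big[\sum_ix_i(\boldsymbol t)\,\mathbb I\big[\max_jt_j\le b\big]\Big]\le F(b)^n.$$
Hence $\mathrm{ACC}\le\int fF^{n-1}=1/n$. ∎

### C.2 Proof of Theorem 4

We use $\alpha^{n-1}=1/n$ and $\alpha\ge1/2$.

**Step 1: The relabeling.** We show that relabeling preserves the uniform distribution on $[0,\alpha]$, and that the new label $\tilde v$ satisfies
$$\mathbb E[R(\tilde v)\mid v]=T(v).\tag{4}$$
For $n=2$ we have $D=0$, so no label moves and both claims hold. Let $n\ge3$. Then $D(0)>0$, so $m>0$.

Since $\int_0^1(u^{n-1}-1/n)\,du=0$, we have $\int_0^\alpha R=\int_0^\alpha T$. The positive and negative parts of $D$ thus both have integral $m$.

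On $[0,1-\alpha]$, the function $D(v)=(1-v)^{n-1}+v^{n-1}-2/n$ is non-increasing. On $[1-\alpha,\alpha]$, we have $D=-T\le0$. So $D(v)>0>D(w)$ implies $v<w$, and then
$$R(v)-R(w)=D(v)+|D(w)|+T(v)-T(w)\ge D(v)+|D(w)|.$$
Consequently $0\le\nu(v,w)\le|D(w)|/m$ whenever $D(v)$ and $D(w)$ have opposite signs. This gives $\int\nu(v,w)\,dw\le1$, so relabeling is well defined. It preserves the uniform distribution because $\nu$ is symmetric.

Finally, for either sign of $D(v)$, the definition of $\nu$ gives
$$\int\nu(v,w)\big(R(w)-R(v)\big)\,dw=-D(v).$$
This also holds when $D(v)=0$, and it proves (4).

**Step 2: Expected credit.** Suppose the peers are truthful, and draw all relabelings in advance. The peers' labels are i.i.d. uniform on $[0,1]$, both before and after relabeling. Let $u=F(r_i)$.

If $u>\alpha$, platform $i$ cannot hold the smallest label in a range exceeding $\alpha$, because $1-u<\alpha$. It is selected exactly when all peer labels lie in $[u-\alpha,u]$. This has probability $\alpha^{n-1}=1/n$.

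If $u\le\alpha$, it is selected under rule 1 with probability $u^{n-1}$. Under rule 2 it cannot hold the largest label. It is selected under that rule exactly when its new label $w$ is the smallest and the range exceeds $\alpha$. This event itself forces some label above $\alpha$, so rule 2 does apply. Given $w$, its probability is
$$(1-w)^{n-1}-\min\{\alpha,1-w\}^{n-1}=R(w).$$
By (4), the total selection probability is $u^{n-1}+T(u)=1/n$.

Every report $r_i\le0$ thus earns $1/n$, and later reports earn nothing. The mechanism is truthful and fair. It selects one platform, so it has a per-conversion budget.

**Step 3: Accuracy.** A selected platform with $u>\alpha$ is truly last. A selected platform with $u\le\alpha$ is truly last exactly when rule 1 was used. The accuracy is
$$n\int_0^\alpha u^{n-1}du+(1-\alpha)=h_n.\qquad∎$$

### C.3 Proof of Proposition 2

For $n=2$, equal splitting suffices. For $n\ge3$, define $q>0$ by $nq^{n-1}=1-2^{-n}$. Then $1/2\le q<\alpha$, since $2n+1\le2^n$.

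Call a report *late* if $F(r_i)>q$. If exactly one report is late, pay it $\mathbb I[r_i\le0]$. Otherwise split one unit equally among the reports that are not late, if there are any. This mechanism has a per-conversion budget.

Let $N$ be the number of late peers. Let $\Delta(N)$ be the credit for a report that is not late, minus the credit for a late report $r_i\le0$. Then
$$\Delta(0)=\frac1n-1,\qquad\Delta(1)=0,\qquad\Delta(N)=\frac1{n-N}\quad(2\le N\le n-1).$$
This function is increasing.

Under truthful reports, the expected total credit is $1-(1-q)^n$. By symmetry it also equals $n\big(q^{n-1}+q\,\mathbb E\Delta(N)\big)$. Hence
$$nq\,\mathbb E\Delta(N)=2^{-n}-(1-q)^n\ge0.$$
Delays by peers can only increase $N$, so $\mathbb E\Delta(N)\ge0$ for every $\boldsymbol\tau_{-i}$. A platform's expected credit is therefore always non-increasing in its own report, and the mechanism is delay-dominant.

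Its accuracy is at least the probability of exactly one late click, which is
$$nq^{n-1}(1-q)\ge(1-2^{-n})(1-\alpha)\ge\Big(1-\frac1n\Big)(1-\alpha)=h_n-\frac1n.\qquad∎$$

### C.4 Proof of Proposition 3

Given a mechanism $x$ and an equilibrium, put $y(\boldsymbol r)=\mathbb E_{\boldsymbol\tau}[x(\boldsymbol r+\boldsymbol\tau)]$. As in Lemma 1, $y$ is truthful and has the same accuracy. It also has a per-conversion budget. Averaging over permutations of the platforms preserves these properties, so assume $y$ is symmetric.

Use $J$ and $L_s$ from Appendix B. Define a mechanism $z$ on profiles in $J^n$ with distinct coordinates by letting the latest report keep its credit under $y$, and giving all other credit to the earliest report. Set $z=0$ elsewhere.

Then $z$ is symmetric and has a per-conversion budget. At truthful reports it has the same accuracy and expected credits as $y$. Since $L_s$ is non-decreasing,
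$$nU_1^z(s,\boldsymbol0)=\mathbb E\sum_iz_i(\boldsymbol t)L_s(t_i)\le\mathbb E\sum_iy_i(\boldsymbol t)L_s(t_i)\le nU_1^y(s,\boldsymbol0)\le nU_1^y(\boldsymbol0)=nU_1^z(\boldsymbol0).$$
So $z$ is truthful. ∎

### C.5 Proof of Theorem 5

**Step 1: Parameters.** Let $\Lambda$ be a Lipschitz constant of $f$ on $[\ell,\omega]$, and put
$$K=\max\Big\{\frac{\Lambda}{\varepsilon f^*},\ \frac1{\omega-\ell}\Big\},\qquad\ell'=\ell-\frac1{2K}.$$
Let $a$ maximize $F(r)/(r-\ell')$ over $[\ell,\ell+1/(2K)]$, and let $p=F(a)>0$. Both are independent of $n$, and $a<\omega$.

For all $r\le a$ we have $F(r)\le p\,(r-\ell')_+/(a-\ell')$. Since $a-\ell'\le1/K$, it follows that
$$F(a)-F(a-s)\ge p\min\{1,Ks\}\qquad\text{for all }s\ge0.\tag{5}$$

Set $\lambda=1-\varepsilon$, $k=\lceil(1+\varepsilon)np\rceil$ and $A=\min\{A_n,1-\varepsilon\}$. Define $b$ by $F(b)^n=A$. Then $b\le b_n$ and $b\to\omega$, so $a<b$ for large $n$. Moreover,
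$$f^*\int_\ell^bG\le\frac1n,\qquad\int_\ell^bfG=\frac An,\qquad1-A\ge\varepsilon.\tag{6}$$

Fix any $\boldsymbol\tau_{-i}$. Put $\tilde G(r)=\Pr(M_i<r)\le G(r)$ and $\pi=\Pr(M_i>b,\ N_i<k)$. Then
$$U_i(s,\boldsymbol\tau_{-i})=\lambda\int_\ell^bf(r-s)\tilde G(r)\,dr+\frac\pi kF(a-s).$$

**Step 2: The gain from a delay.** For $r\in[\ell,\omega]$,
$$\big(f(r-s)-f(r)\big)_+\le\min\{\Lambda s,\ f^*-f(r)\}.$$
This includes the case $r-s<\ell$, where the left side is zero. By (6) and $\tilde G\le G$, a delay $s$ increases the first term of $U_i$ by at most
$$\frac\lambda n\min\Big\{\frac{\Lambda s}{f^*},\ 1-A\Big\}\le(1-\varepsilon)\,\frac{1-A}n\,\min\{1,Ks\}.$$

**Step 3: The loss from a delay.** The event $\{M_i>b,\ N_i<k\}$ is preserved when peers report later. So $\pi$ is at least its value for truthful peers, and
$$\pi\ge1-F(b)^{n-1}-\Pr\big(\mathrm{Bin}(n-1,p)\ge k\big)\ge1-A-o(1).$$
Here we used $u^{n-1}-u^n\le1/n$ on $[0,1]$ and the law of large numbers. By (5) and $1-A\ge\varepsilon$, a delay $s$ decreases the second term of $U_i$ by at least
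$$\frac{\pi p}k\min\{1,Ks\}\ge\frac{1-o(1)}{1+\varepsilon}\,\frac{1-A}n\,\min\{1,Ks\}.$$
The $o(1)$ term does not depend on $s$ or $\boldsymbol\tau_{-i}$.

**Step 4: Conclusion.** Since $1/(1+\varepsilon)>1-\varepsilon$, for large $n$ the loss is at least the gain for every $s$ and every $\boldsymbol\tau_{-i}$. The mechanism is therefore delay-dominant. Under truthful reports it pays $\lambda$ to the true last click whenever all clicks occur by $b$. Its accuracy is at least $\lambda A\ge(1-\varepsilon)^2A_n$. ∎
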